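# Matching Pennies and Coordination in undominated games: multiplicity and many players

Claude

*Autonomous unpublished manuscript*

## Abstract

Biggar and Shames proved that in a two-player game without dominated strategies, where each player has at least two strategies, every strategy takes part in a $2\times2$ subgame with the response graph of Matching Pennies or Coordination, up to ties. We strengthen this theorem in three ways. First, suppose that in an $m\times n$ game each row does at least as well as any other row against $p$ or more columns, and each column does at least as well as any other column against $q$ or more rows. If $n>p$ and $m\ge\max(2,8q-7)$, then every column takes part in at least $pq(q+1)/2$ such subgames. This bound is sharp, and the earlier theorem is the case $p=q=1$. Second, under the original hypothesis, all but one of a player's strategies can be assigned *distinct* such subgames. Third, we extend the theorem to $N$ players, replacing the single subgame by a feedback chain of at most $4N+1$ subgames of size $2\times2$. This length is optimal up to a constant factor. Some such replacement is necessary: we construct arbitrarily large three-player games without dominated strategies whose proper subgames are all dominance-solvable.

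## 1 Introduction

How much of a game can be understood from its smallest parts? The deletion of dominated strategies is a natural test. It needs only the players' preference orders, and when it leaves a single profile it gives an unambiguous prediction. When it stalls, we would like to point to a small part of the game that is responsible.

Consider Rock-Paper-Scissors, in which nothing can be deleted. Restrict the first player to Rock and Paper, and the second to Paper and Scissors. The players' improving moves now run around a 4-cycle, as they do in Matching Pennies. Six of the nine $2\times2$ subgames are of this kind, and each strategy appears in four of them.

Results linking a game to its $2\times2$ subgames go back to Shapley [1], who showed that a matrix has a saddle point if all its $2\times2$ submatrices do. Boros, Elbassioni, Gurvich, Makino and Oudalov [2] proved Kukushkin's conjecture that a two-player game without ties is dominance-solvable if all its $2\times2$ subgames are. Gurvich [3] surveys this work, including versions with ties and the failure of a related criterion for game forms with more players. Biggar and Shames [4] proved that, when iterated dominance leaves both players a choice, *every* surviving strategy takes part in a Matching Pennies or Coordination subgame, up to ties. Their survey [5] places the result in the wider theory of preference graphs.

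To our knowledge, the theorem of [4] is the strongest of its kind. It gives one subgame per strategy, however far the game is from having a dominated strategy. It allows different strategies to rely on the same subgame. It also concerns two players only. We address each of these points.

### 1.1 Contributions

Theorem 3.2 counts the Matching Pennies and Coordination subgames through each strategy in terms of the *margins* by which dominance fails. In an $m\times n$ game with margins $(p,q)$, where $n>p$ and $m\ge\max(2,8q-7)$, each column lies in at least $p\binom{q+1}{2}$ of them. For every $p$ and $q$ this bound is attained.

Theorem 3.4 keeps the hypothesis of [4] and shows that all but one of a player's strategies can be given subgames of their own. The guaranteed total rises from $\lceil\max(m,n)/2\rceil$ to $\max(m,n)-1$.

Theorem 4.1 shows that, with three players, no finite list of games can play the part of Matching Pennies and Coordination. Theorem 4.3 gives an extension that does hold. In an undominated $N$-player game in which at least two players have a choice, each strategy of such a player starts a feedback chain of length at most $4N+1$, whatever the number of strategies.

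Our positive results start from an observation in the proof in [4]: a player's best and worst replies to a given strategy must be ranked in the opposite order somewhere else. The idea of following feedback between players comes from the interaction graphs of Boolean networks, studied by Robert and Thomas; see Richard [6]. Proofs are in the Appendix.

## 2 Preliminaries

A game has players $1,\dots,N$, finite disjoint strategy sets $S_i$, and payoff functions $u_i$. A player is *active* if they have at least two strategies. A *context* for player $i$ specifies a strategy for each other player. A *subgame* restricts each player to a nonempty set of strategies.

The *response graph* has the strategy profiles as nodes. Profiles differing only in player $i$'s strategy are joined by an arc toward the one that $i$ prefers, or by an undirected edge if $i$ is indifferent. A game is *generic* if there are no undirected edges. Each context then gives a linear *ranking* of $S_i$, which we list from worst to best.

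A strategy *dominates* another if it is strictly better in every context. We consider dominance by pure strategies only. A game is *undominated* if no strategy is dominated. Repeatedly deleting dominated strategies leaves an undominated subgame, and the game is *dominance-solvable* if this is a single profile. Results on undominated games therefore apply to the surviving strategies of any game.

With two players, we call the strategies of player 1 *rows* and those of player 2 *columns*. Generic undominated $2\times2$ games have two possible response graphs. *Matching Pennies* (MP) is a directed 4-cycle, and *Coordination* (CO) has two sources and two sinks.

**Definition 2.1.** The subgame $\{a,b\}\times\{h,k\}$ is *essential* if
$$\big(u_1(a,h)-u_1(b,h)\big)\big(u_1(a,k)-u_1(b,k)\big)\le0 \tag{1}$$
and
$$\big(u_2(a,h)-u_2(a,k)\big)\big(u_2(b,h)-u_2(b,k)\big)\le0. \tag{2}$$

Equivalently, its undirected edges can be oriented to give MP or CO. These are the *weak forms* of MP and CO in [4]. We state the earlier theorem in the form established by its proof.

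**Theorem 2.2** (Biggar and Shames [4, Theorem 5.1]). *In an undominated two-player game with both players active, every strategy takes part in an essential subgame.*

We will twice use the following reduction to generic games.

**Lemma 2.3.** *If an undominated game has at least two active players, its undirected edges can be oriented to give the response graph of a generic undominated game.*

## 3 Counting Matching Pennies and Coordination

A strategy may escape domination because of a single opposing strategy, or because of many. We measure the difference as follows.

**Definition 3.1** (Margins). Let $p,q$ be positive integers. A two-player game has *margins $(p,q)$* if

- for all distinct rows $a,b$, at least $p$ columns $k$ satisfy $u_1(a,k)\ge u_1(b,k)$, and
- for all distinct columns $h,k$, at least $q$ rows $a$ satisfy $u_2(a,h)\ge u_2(a,k)$.

Margins depend only on the response graph. A game has margins $(1,1)$ exactly when it is undominated.

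**Theorem 3.2** (Multiplicity). *Let an $m\times n$ game have margins $(p,q)$, where $n>p$ and $m\ge\max(2,8q-7)$. Then every column takes part in at least*
$$p\binom{q+1}{2}$$
*essential subgames. For all $p,q$, all $m\ge4q$ and all sufficiently large $n$, some generic $m\times n$ game with margins $(p,q)$ has a column which takes part in exactly this number.*

The statement for rows follows by exchanging the players. Setting $p=q=1$ gives Theorem 2.2.

To see where the bound comes from, order the rows by their payoff against a column $h$. Any other column $k$ defines a graph on the rows, whose edges are the pairs that it reverses. It also cuts the rows in two, according to whether player 2 prefers $h$ or $k$. Edges crossing the cut give essential subgames. The graph and the cut come from different players' payoffs, so we need an estimate that holds wherever the cut falls.

In a finite linearly ordered set, call a pair $a<b$ *$q$-long* if fewer than $q$ elements lie outside the interval $[a,b]$. A set with more than $q$ elements has $1+2+\dots+q=\binom{q+1}2$ such pairs.

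**Lemma 3.3** (Cut Lemma). *Let $G$ be an undirected graph on a finite linearly ordered set $V$, and suppose that*

(U) *whenever $a<v<b$ and $ab$ is an edge, $av$ or $vb$ is an edge.*

*Let $V$ be partitioned into $A$ and $B$, with $|A|\ge q$ and $|B|\ge4q-3$. Then the number of edges between $A$ and $B$ is at least the number of $q$-long edges.*

Property (U) is the usual ordering condition for cocomparability graphs. The long edges need not cross the cut themselves. For $q=1$ the lemma says that $G$ is connected if its first and last vertices are adjacent. Higher vertex connectivity of the graphs of reversed pairs has recently been studied by Verkama [7].

Our second result improves Theorem 2.2 without any assumption on margins.

**Theorem 3.4** (Distinct Subgames). *Consider an undominated $m\times n$ game with $m,n\ge2$, and fix a row $r$. Each row other than $r$ can be assigned an essential subgame in which it takes part, so that no subgame is assigned twice. The same holds for columns. In particular, the game has at least $\max(m,n)-1$ essential subgames.*

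A $2\times2$ game shows that one exception must be allowed. Example 5.3 shows that the total is exact when $\min(m,n)=2$, and is always within $\min(m,n)-2$ of the least possible.

## 4 Beyond Two Players

By Theorem 2.2, MP and CO are the only minimal generic two-player games that are not dominance-solvable. Three players allow others, such as Jordan's game [8] and the game corresponding to the Boolean network in [6, Example 1]. Both have size $2\times2\times2$, so one might hope for a longer but still finite list. There is no such list, even for *polymatrix* games, in which each payoff is a sum of terms involving the player and one opponent.

**Theorem 4.1.** *For every $n\ge2$ there is a generic undominated $n\times n\times n$ polymatrix game all of whose proper subgames are dominance-solvable.*

We therefore generalise a different feature of MP and CO. In both, each player's decision reverses the other's preference.

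**Definition 4.2** (Feedback). A *choice* of player $i$ is a two-element subset of $S_i$. A choice $\{a,b\}$ of player $j$ *influences* a choice $\{s,t\}$ of player $i\ne j$ if, for some strategies $y$ of the remaining players,
$$\big(u_i(s,a,y)-u_i(t,a,y)\big)\big(u_i(s,b,y)-u_i(t,b,y)\big)\le0.$$
A *feedback chain* of length $L$ is a sequence of distinct choices $e_1,\dots,e_L$ such that $e_{t+1}$ influences $e_t$ for each $t<L$, and some $e_r$ influences $e_L$. It is a *feedback loop* if we can take $r=1$.

Each influence is visible in one $2\times2$ subgame, so a chain of length $L$ is exhibited by at most $L$ such subgames. Every chain ends in a loop. In a two-player game, a chain of length two is the same thing as an essential subgame. With more players, $y$ may change from one link to the next, so a chain need not span an undominated subgame.

In an undominated game with at least two active players every choice is influenced by another, so chains exist by finiteness. That argument bounds their length only by $\sum_i\binom{|S_i|}2$. The force of Theorem 2.2 is that the number of strategies is irrelevant, and this remains true for any number of players.

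**Theorem 4.3** (Short Feedback). *Consider an undominated $N$-player game with at least two active players.*

1. *Every strategy of an active player belongs to the first choice of a feedback chain of length at most $4N+1$. If $N=2$, the length can be taken to be two.*
2. *The game has a feedback loop of length at most $3N$.*

*For each $N\ge2$, there is a generic such game in which every feedback chain has length at least $N$.*

Reversing a player's best and worst replies may require all $N-1$ opponents to change strategy. The main step is to show that two of these changes already influence enough choices to connect the player's strategies.

**Lemma 4.4** (Two Anchors). *Let $z$ be a profile of a generic undominated game, and let $i$ be an active player. There are two choices, possibly equal, each of the form $\{z_j,x_j\}$ with $j\ne i$, such that the choices of $i$ influenced by at least one of them form a connected graph on $S_i$.*

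## 5 Applications

A game is *preference-zero-sum* or *preference-potential* if it has the response graph of a zero-sum or a potential game, respectively. Generic two-player games of the first kind contain no CO, and those of the second kind contain no MP [4, Corollary 4.8]. In these classes Theorems 3.2 and 3.4 therefore count MP subgames alone, or CO subgames alone.

Theorem 3.2 also bounds a density. Under its hypotheses, a fraction at least $(p/n)(q/m)^2$ of the $(n-1)\binom m2$ subgames of size $2\times2$ through any column are essential. Applying Theorems 3.4 and 4.3 to the surviving subgame gives two statements about iterated dominance.

**Corollary 5.1.** *If a generic two-player game has at most $K$ essential subgames, then at most $K+1$ strategies of each player survive iterated dominance.*

**Corollary 5.2.** *A generic $N$-player game with no feedback loop of length at most $3N$ is dominance-solvable.*

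The case $K=0$ of Corollary 5.1 is the theorem of [2]. For $K\ge1$, Theorem 2.2 gives the bound $2K$. The next example, with $m=2$, shows that $K+1$ is optimal.

**Example 5.3** (Few essential subgames). Take rows $x,y$ and a list $I$ of $m-2$ further rows. Take columns $f,l$ and a list $J$ of $n-2$ further columns. A bar denotes reversal of a list.

| Column | Ranking of rows | Row | Ranking of columns |
|---|---|---|---|
| $f$ | $y,\ x,\ I$ | $x$ | $\bar J,\ l,\ f$ |
| $l$ | $\bar I,\ x,\ y$ | $y$ | $f,\ l,\ J$ |
| $j\in J$ | $x,\ I,\ y$ | $i\in I$ | $f,\ J,\ l$ |

This game is undominated. Its essential subgames are $\{x,y\}\times\{f,k\}$ for $k\ne f$, and $\{x,i\}\times\{f,l\}$ for $i\in I$. There are $m+n-3$ of them.

**Example 5.4** (Few rows). Theorem 3.2 needs some lower bound on $m$ beyond $2q$. Let columns $h,k,l$ rank four rows as $1234$, $3412$ and $2143$. Let rows $1,2,3,4$ rank the columns as $hlk$, $khl$, $lhk$ and $klh$. The margins are $(1,2)$, but $h$ takes part in only two essential subgames, $\{1,4\}\times\{h,k\}$ and $\{2,3\}\times\{h,k\}$.

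## 6 Conclusions

In two-player games that are large enough relative to their margins, we found the exact number of MP and CO subgames guaranteed to each strategy. In every undominated game with two active players and no others, all but one of a player's strategies can be given distinct such subgames. With more players there is no finite list of minimal games, but feedback chains of length linear in the number of players remain unavoidable.

Three values are left open. The least total number of essential subgames lies between $\max(m,n)-1$ and $m+n-3$. We have not determined the sharp form of Theorem 3.2 for $m<8q-7$. The optimal length in the first part of Theorem 4.3 lies between $N$ and $4N+1$.

## A Proofs

### Lemma 2.3

*Proof.* An active player has at least two contexts. Break their ties first in favour of the strategy with the smaller total payoff over all contexts. Break any remaining ties by a fixed order of their strategies, used in reverse in one designated context. This gives a linear ranking in each context.

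Let $s\ne t$ be two of the player's strategies. We need a context in which $s$ is now preferred to $t$. If $s$ was strictly better somewhere, we are done. Otherwise $t$ was at least as good everywhere, with a tie somewhere because $t$ does not dominate $s$. If $t$ was strictly better somewhere, then $s$ has the smaller total and wins that tie. If they were tied everywhere, the second rule favours each in some context. ∎

### Lemma 3.3 (Cut Lemma)

*Proof.* We use induction on $q$. For $q=0$ there are no long pairs. Let $q\ge1$, write "long" for $q$-long, and call the other pairs *short*. An edge between $A$ and $B$ is *crossing*.

Suppose first that some $v\in A$ has at least $q$ neighbours in $B$. The hypotheses hold for $G-v$ and $q-1$. Each of the $\binom q2$ pairs that are $(q-1)$-long in $V\setminus\{v\}$ is long in $V$, and this accounts for all but $q$ of the long pairs of $V$. Deleting $v$ thus loses at most $q$ long edges and at least $q$ crossing edges. The result follows by induction.

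We may now assume that every vertex of $A$ has fewer than $q$ neighbours in $B$. Call the first $q$ vertices *early* and the last $q$ *late*. These sets are disjoint, as $|V|\ge5q-3\ge2q$. Every long pair consists of an early vertex followed by a late one.

*Claim 1. No edge joins an early vertex of $A$ to a late vertex of $A$.*

If $v<v'$ were such an edge, at most $2q-2$ vertices would lie outside $[v,v']$. At least $2q-1$ vertices of $B$ would then lie inside it. By (U) each is adjacent to $v$ or $v'$, so one of these has at least $q$ neighbours in $B$. This proves the claim.

For $a\in B$, let $\rho(a)$ count the short edges from $a$ to vertices of $A$ after it. Let $\lambda(a)$ count those to vertices of $A$ before it.

*Claim 2. Let $a<b$ be a long edge within $B$. If $a$ is the $i$-th vertex of $B$ from the start and $b$ is the $j$-th from the end, then $\rho(a)+\lambda(b)\ge i+j-1$.*

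Call a vertex $v\in A$ between $a$ and $b$ *wasted* if neither $av$ nor $vb$ is a short edge. At least one of these pairs is an edge, by (U). At most one is long, since $v$ is not both early and late. So a wasted vertex is of one of two kinds:

- $v$ is early, $vb$ is a long edge, and $av$ is not an edge;
- $v$ is late, $av$ is a long edge, and $vb$ is not an edge.

Suppose $v$ is of the first kind and $v'$ of the second. Applying (U) to $a<v<v'$ shows that $vv'$ is an edge, contrary to Claim 1. By symmetry under reversal of the order, we may assume that all wasted vertices are of the first kind.

Let $c$ be the last wasted vertex, or $c=a$ if there is none. The pair $c<b$ is long, so at most $q+1$ vertices fail to lie strictly between $c$ and $b$. These include the first $i$ and the last $j$ vertices of $B$, and hence at most $q+1-i-j$ vertices of $A$. At least $i+j-1$ vertices of $A$ therefore lie strictly between $c$ and $b$. None is wasted, which proves the claim.

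By Claim 2, each long edge $a<b$ within $B$ has $j\le\rho(a)$ or $i\le\lambda(b)$. Charge it to $a$ in the first case, and otherwise to $b$. A vertex $w\in B$ is charged at most $\rho(w)$ times as a left end, since $j$ determines the other end. Likewise it is charged at most $\lambda(w)$ times as a right end. So the number of long edges within $B$ is at most $\sum_{w\in B}(\rho(w)+\lambda(w))$, which is the number of short crossing edges. By Claim 1, every other long edge is itself crossing. ∎

### Theorem 3.2 (Multiplicity)

*Proof of the bound.* Fix a column $h$, and order the rows so that $u_1(\cdot,h)$ is non-decreasing. For each column $k\ne h$, let $G_k$ join rows $a<b$ unless $b$ is strictly better than $a$ against both $h$ and $k$. Its edges are exactly the pairs satisfying (1). Being strictly better against both columns is a transitive relation, so $G_k$ satisfies (U).

Each pair $a<b$ is an edge of at least $p$ of the graphs $G_k$. If $u_1(a,h)=u_1(b,h)$, it is an edge of all $n-1\ge p$ of them. Otherwise, the $p$ or more columns $k$ with $u_1(a,k)\ge u_1(b,k)$ all differ from $h$, and each gives an edge.

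Fix $k\ne h$ and put $\delta(a)=u_2(a,h)-u_2(a,k)$. List the rows by increasing $\delta$. By the margins, the first $q$ have $\delta\le0$ and the last $q$ have $\delta\ge0$. These two groups are disjoint, because the hypothesis on $m$ implies $m\ge2q$. Placing the remaining rows by sign, we obtain a partition into two parts of size at least $q$, with $\delta\le0$ on one and $\delta\ge0$ on the other. The larger part has at least $\lceil m/2\rceil\ge4q-3$ rows.

An edge of $G_k$ between the parts satisfies (1) and (2). By Lemma 3.3, the number of essential subgames with columns $\{h,k\}$ is at least the number of $q$-long edges of $G_k$. Summing over $k$ counts each of the $\binom{q+1}2$ long pairs at least $p$ times.

*Proof of sharpness.* Let the rows be $1,\dots,m$ with $m\ge4q$. Put $L=\{1,\dots,3q\}$ and $R=\{3q+1,\dots,m\}$. Against $h$, player 1 ranks the rows in increasing order. For each other column $k$ we specify player 1's ranking, and the set $A_k$ of rows against which player 2 prefers $k$ to $h$. Sets are listed in increasing order.

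1. For each $q$-long pair $a<b$, which has $a\in L$ and $b\in R$, take $p$ columns with ranking $L\setminus\{a\},\,b,\,a,\,R\setminus\{b\}$ and $A_k=L$.
2. For each $s=0,\dots,q$, take $p$ columns whose ranking is the increasing one with the interval $I_s=[s+1,\,m-q+s]$ reversed. Put $A_k=I_s$.
3. Take any number, at least $p$, of columns with the increasing ranking and $A_k=L$.

Every $A_k$ contains the rows $q+1,\dots,3q$. Let player 2 rank the columns other than $h$ in a fixed order against rows $q+1,\dots,2q$, and in the opposite order against rows $2q+1,\dots,3q$. Complete player 2's rankings in any way consistent with the sets $A_k$. Each $A_k$ and its complement have at least $q$ rows, so the margin condition on columns holds.

Let $a<b$ be rows. Row $b$ is preferred in all columns of type 3. If the pair is long, $a$ is preferred in $p$ columns of type 1. Otherwise both rows lie in $I_s$ for $s=\min(a-1,q)$, and $a$ is preferred in $p$ columns of type 2. So the game has margins $(p,q)$.

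The essential subgames with columns $\{h,k\}$ correspond to the pairs reversed by $k$ that have exactly one row in $A_k$. A column of type 1 has one such pair, and the other columns have none. Hence $h$ takes part in exactly $p\binom{q+1}2$ essential subgames. ∎

### Theorem 3.4 (Distinct Subgames)

*Proof.* A subgame that is essential after ties are broken was essential before. By Lemma 2.3 we may therefore assume that the game is generic. Let $M$ be the multigraph on the rows with one edge $xy$ for each essential subgame with rows $\{x,y\}$.

We show that either $M$ is connected or each component contains a cycle, where two parallel edges count as a cycle. This suffices. In the first case, root a spanning tree at $r$ and give each other row the edge to its parent. In the second, take in each component a spanning tree and one further edge. Root the tree at an end of that edge, give that edge to the root, and proceed as before.

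By the *ranking of $x$* we mean player 2's ranking against row $x$. Let $f_x$ and $l_x$ be its first and last columns. Write $x\to y$ if $y$ ranks $l_x$ before $f_x$. As $l_x$ does not dominate $f_x$, every row has an outgoing arrow.

Given distinct rows $x,y$, colour each column by which of them player 1 prefers against it. Both colours occur. The edges $xy$ of $M$ correspond to the pairs of differently coloured columns which $x$ and $y$ rank oppositely.

*Claim 1. If $x$ and $y$ are not adjacent in $M$, their rankings have a nonempty proper initial segment in common, as a set.*

Let $S$ be the longest initial segment of $x$'s ranking having a single colour, and let $v$ be the next column. Take $s\in S$ and $t\notin S$. If their colours differ, $y$ ranks $s$ before $t$, as $x$ does. If their colours agree, $x$ ranks $s,v,t$ in that order. So does $y$, since $v$ has the other colour. This proves the claim.

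Such a segment contains $f_x$ and omits $l_x$. Hence $x\to y$ implies that $x$ and $y$ are adjacent.

*Claim 2. If $x\to y$, $y\to x$, and $M$ has only one edge $xy$, then $f_y=l_x$ or $l_y=f_x$.*

Since $x\to y$, we have $f_y\ne f_x$ and $l_y\ne l_x$. If the claim fails, the four columns are distinct. In the graph of oppositely ranked pairs of columns, $f_x,l_x,l_y,f_y$ is then a 4-cycle. Every other column lies between $f_x$ and $l_x$ in the ranking of $x$, so it is adjacent to one of them. Likewise it is adjacent to one of $f_y,l_y$. The graph is thus 2-connected, and at least two of its edges join different colours. This gives two edges $xy$ of $M$, a contradiction.

Now suppose that a component $X$ of $M$ is a tree, and that some row $w$ lies outside $X$. No arrow leaves $X$. Let $T\subseteq X$ be a sink strongly connected component of the relation $\to$. Each arrow within $T$ lies on a directed cycle, which has length two because $X$ is a tree. So Claim 2 applies to every arrow within $T$. Also, $w$ ranks $f_x$ before $l_x$ for every $x\in T$.

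Consider sequences $x_1,\dots,x_k$ in $T$, with $k\ge1$, such that $l_{x_t}=f_{x_{t+1}}$ for all $t<k$. The columns
$$a=f_{x_1},\quad l_{x_1},\quad\dots,\quad l_{x_k}=b$$
appear in this order in the ranking of $w$. Choose the sequence for which $a$ and $b$ are farthest apart in that ranking.

As $b$ does not dominate $a$, some row $z$ ranks $b$ before $a$. Then $x_t\to z$ for some $t$, so $z\in T$. By Claim 1, $z$ and $w$ share an initial segment $S$ with $f_z\in S$ and $l_z\notin S$. They rank $a,b$ oppositely, so $S$ contains both or neither. Thus $S$ contains all or none of the displayed columns. Claim 2 leaves two cases.

- If $f_z=l_{x_t}$, then $S$ contains all of them, so $w$ ranks $l_z$ after $b$. The sequence $x_1,\dots,x_t,z$ contradicts our choice.
- If $l_z=f_{x_t}$, then $S$ contains none of them, so $w$ ranks $f_z$ before $a$. The sequence $z,x_t,\dots,x_k$ contradicts our choice.

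This proves the statement for rows. The statement for columns is symmetric. ∎

### Theorem 4.1

*Proof.* For $i=1,2,3$, let $S_i$ consist of the integers in $[1,3n]$ congruent to $i$ modulo 3. Define
$$W(1)=\{3n-1,\,3n\},\qquad W(2)=\{3n-3,\,3n-2\},$$
$$W(v)=\{v-2,\,v-1\}\quad\text{for }3\le v\le3n-3,$$
and let $W(v)=\varnothing$ for $v>3n-3$. The nonempty sets $W(v)$ are distinct, and each is a context for the owner of $v$. Playing $v$ pays
$$2^{-v}(3c-4),$$
where $c$ is the number of members of $W(v)$ being played. This is a polymatrix game.

The payoff of $v$ is positive in the context $W(v)$. In every other context it lies between $-4\cdot2^{-v}$ and $-2^{-v}$. Let $v<v'$ belong to one player, so that $v'\ge v+3$. It follows that $v$ is strictly better than $v'$ in the context $W(v)$, and strictly worse in all others. The game is therefore generic and undominated.

Let $X$ be the set of strategies of an undominated subgame with more than one profile. We show that $X$ contains every strategy. Iterated dominance in a proper subgame must then end at a single profile.

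Let $X'$ be $X$ with each player's largest strategy in $X$ removed. If $v\in X'$, then $v\le3n-3$ and $W(v)\subseteq X$, since otherwise $v$ is dominated. A generic game with exactly one active player has a dominated strategy, so at least two players are active in the subgame. Thus, of any two players, at least one has a strategy in $X'$.

Let $v=\min X'$. If $v\ge3$, then $v-2$ and $v-1$ lie in $X\setminus X'$. All strategies in $X$ of their two owners are then smaller than $v$, so none lies in $X'$. This is impossible, so $1\in X'$ or $2\in X'$.

Suppose $1\in X'$. Then $3n-1,3n\in X$, so every other strategy in $X$ of players 2 and 3 lies in $X'$. Let $v$ be the least strategy of these two players in $X'$. If $v\ge3$, then $W(v)$ contains a smaller one. Hence $v=2$.

Suppose $2\in X'$. Then $3n-3,3n-2\in X$, so every strategy in $X$ of players 1 and 3 that is smaller than $3n-3$ lies in $X'$. Let $v$ be the least strategy of these two players in $X'$. If $v\ge3$, then $W(v)$ again contains a smaller one. Hence $v=1$.

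So both $1$ and $2$ lie in $X'$, and $X$ contains $3n-3,\dots,3n$. Every $v\in X$ with $3\le v\le3n-3$ now lies in $X'$, which gives $v-1\in X$. Descending from $3n-3$ shows that $X$ contains every strategy. ∎

### Lemma 4.4 (Two Anchors)

*Proof.* Let $f$ and $l$ be first and last in player $i$'s ranking in the context $z_{-i}$. There is a context $x$ in which $l$ comes before $f$. Put $D=\{j\ne i:x_j\ne z_j\}$. For $T\subseteq D$, let $<_T$ be $i$'s ranking when the players in $T$ follow $x$ and the others follow $z$.

For $j\in D$ and $a,b\in S_i$, write $a\sim_j b$ if $a=b$ or if they are joined by a path of choices influenced by $\{z_j,x_j\}$. This is an equivalence relation. If $a\not\sim_j b$, then removing $j$ from any set $T$ leaves the order of $a$ and $b$ unchanged. For nonempty $B\subseteq S_i$, put
$$D(B)=\{j\in D: B\text{ is not contained in one class of }\sim_j\}.$$

*Claim. Suppose $B$ is an initial segment of $<_{D(B)}$, with $|B|\ge2$ and last element $v$. Then $B'=B\setminus\{v\}$ is an initial segment of $<_{D(B')}$.*

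We have $D(B')\subseteq D(B)$. Let $E=D(B)\setminus D(B')$. For each $j\in E$, the set $B'$ lies in one class of $\sim_j$, and $v$ lies outside that class.

Take $a\in B'$ and $c\notin B'$. For $T=D(B)$ we have $a<_T v\le_T c$. We remove the elements of $E$ from $T$ in an order depending on $a$ and $c$. First remove those $j$ with $a\sim_j c$. For these, $v$ is equivalent to neither $a$ nor $c$, so $a<_T v\le_T c$ persists. Then remove the rest. For these $a\not\sim_j c$, so $a<_T c$ persists. At the end $T=D(B')$, which proves the claim.

Let $P=\{a:a\le_D f\}$, which contains $l$ and $f$. Suppose $D(P)=D$. Then we can apply the claim repeatedly, starting from $P$, and the first step removes $f$. We end with a singleton $\{g\}$, with $g\ne f$, which is an initial segment of $<_\varnothing$. But $f$ is first in $<_\varnothing$. Hence $P$ lies in one class of $\sim_j$ for some $j\in D$.

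Reversing all rankings shows in the same way that $Q=\{a:a\ge_D l\}$ lies in one class of $\sim_k$ for some $k\in D$. Since $l<_D f$, the sets $P$ and $Q$ overlap and cover $S_i$. So $\{z_j,x_j\}$ and $\{z_k,x_k\}$ are as required. ∎

### Theorem 4.3 (Short Feedback)

*Proof.* An influence that holds after ties are broken also held before, so by Lemma 2.3 we may assume that the game is generic. Let $s$ be a strategy of an active player, and fix a profile $z$ containing it. For each active player $i$, call the choices given by Lemma 4.4 the *anchors for $i$*. They belong to players other than $i$, and there are at most $2N$ anchors altogether. Write $d\rightsquigarrow e$ if $d$ influences $e$.

Every choice $e$ is influenced by some choice. Indeed, its owner orders it oppositely in two contexts, and we can pass between these contexts by changing one player's strategy at a time.

*Claim. If some choice of player $i$ influences $e$, then $\alpha\rightsquigarrow d\rightsquigarrow e$ for some anchor $\alpha$ for $i$ and some choice $d$ of $i$.*

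Fix the strategies of the remaining players as in the given influence. The preference between the two strategies of $e$ divides $S_i$ into two nonempty parts. The connected graph of Lemma 4.4 has an edge $d$ between them, which proves the claim.

*Part 1.* By connectivity, $s$ belongs to a choice $e$ influenced by an anchor $\alpha_1$. Repeated use of the claim gives a sequence
$$e,\ \alpha_1,\ d_1,\ \alpha_2,\ d_2,\ \dots,\ \alpha_{2N},\ d_{2N},\ \alpha_{2N+1},$$
in which each term is influenced by the next and every $\alpha_t$ is an anchor. Two of the anchors coincide. The terms before the first repetition in the sequence form a feedback chain of length at most $4N+1$.

If $N=2$, say $s\in S_1$. The proof of Lemma 4.4 gives a single anchor $\alpha$ for player 2, and it contains $z_1=s$. Only player 2 can influence $\alpha$, so the claim gives $\alpha\rightsquigarrow d\rightsquigarrow\alpha$.

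*Part 2.* Let $e$ be an anchor. The claim gives $\alpha\rightsquigarrow d\rightsquigarrow e$, where the anchor $\alpha$ belongs to some player $j$. Applying the claim to $d$ and $j$ gives $\beta\rightsquigarrow d'\rightsquigarrow d\rightsquigarrow e$, where $\beta$ is an anchor for $j$. Since $\beta$ does not belong to $j$, we have $\beta\ne\alpha$.

Form a digraph on the anchors with arcs from each $e$ to its $\alpha$ and $\beta$. Caccetta and Häggkvist [9] proved that a digraph on $\nu$ vertices, without self-loops or parallel arcs and with minimum out-degree at least two, has a directed cycle of length at most $\lceil\nu/2\rceil$. Our digraph therefore has a self-loop or a cycle with at most $N$ arcs. Each arc stands for at most three influences. We obtain a closed walk of at most $3N$ influences, and it contains a feedback loop.

*Lower bound.* Give each player strategies labelled 0 and 1. Pay player $i$ one unit for matching the label of player $i-1$, with indices modulo $N$, and nothing otherwise. The game is generic and undominated. The only choice influencing that of player $i$ is that of player $i-1$, so every feedback chain uses all $N$ choices. ∎

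### Corollaries 5.1 and 5.2

*Proof.* In a generic game, the surviving subgame is either a single profile or an undominated game with at least two active players. In the second case, its essential subgames and feedback loops are also those of the original game. Corollary 5.1 follows from Theorem 3.4, and Corollary 5.2 from the second part of Theorem 4.3. ∎
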